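# Separations Beyond the Hilbert Space Dimension in Trainable Quantum Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Anschuetz and Gao introduced a sequence modeling task that a recurrent network on $n$ qubits with $k$-local cells performs exactly. They proved that sufficiently regular classical networks need latent dimension $\binom nk-1$ to reach finite backward cross entropy on it. We determine the classical memory cost of this task. Already for $k=2$, it is $\Theta(4^n\log\ell)$ bits on sequences of length $\ell\ge2^{14n}$, with no assumption on the classical update rule. The cost therefore grows as the square of the Hilbert space dimension, although the quantum memory is always in a pure state. No recurrent model on $n$ qubits achieves a separation of larger order under this criterion. For classical networks with exact real latent variables, we show that continuity alone forces dimension $\Omega(\min\{\ell,2^n\})$. Finally, we give a teacher–student setting in which stochastic gradient descent learns the quantum network exactly, in polynomial time, from sequences of constant length.

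## 1 Introduction

A quantum model for classical data is of interest if it can be trained and if classical models of similar size cannot replace it. These requirements pull in opposite directions. Generic quantum networks have barren plateaus [2], and the structure that removes the plateaus often permits classical simulation [3].

Building on Refs. [4, 5], Anschuetz and Gao [1] obtained a compromise with *$k$-hypergraph recurrent neural networks* ($k$-HRNNs). A $k$-HRNN of size $n$ performs a translation task for which any twice differentiable, strongly Morse classical network needs $\binom nk-1$ latent dimensions. The classical network is only asked to reach finite backward cross entropy, which means never producing an impossible translation. Their separation is polynomial for constant $k$. It becomes exponential at $k=n/2$, where their trainability argument no longer applies. The same error criterion appears in work on the memory cost of contextuality [6, 7].

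Exponential memory separations are known for other tasks. Replacing one $n$-qubit message can take $\Omega(2^n)$ bits, with zero error [8, 9] or with bounded error [10, 11]. Recent work gives exponential advantages for learning from data streams [12], for relational queries to a language model [13], and for automata built from contextuality [14]. A quantum memory of fixed size can also replace a growing number of bits [15, 16]. At lengths $\ell=2^{O(n)}$, however, we know of no result of this kind that requires more than $2^n\operatorname{poly}(n)$ bits, the cost of writing down a rounded state vector. An argument that inspects the memory at only one point of the sequence cannot exceed this cost (Appendix C).

We show that the qubit $2$-HRNN has the following three properties.

1. **A separation beyond the state vector.** Classical models need $\Omega(4^n\log\ell)$ bits on its task when $\ell\ge2^{14n}$. They may be randomized, discontinuous and computationally unbounded. Continuous models with infinite precision need $\Omega(\min\{\ell,2^n\})$ latent dimensions.
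2. **Optimality.** Every recurrent model on $n$ qubits can be matched to finite backward cross entropy with $4^n(\log_2\ell+2n+6)$ bits.
3. **Trainability.** An unknown discrete embedding of words into cell parameters can be learned exactly in polynomial time, with the same cell at every position. The training method for qubits in Ref. [1] gives up this translation invariance.

The square has a simple explanation. A finite classical memory determines the quantum state only up to a small region. Measurements distort this region, and a model that forgets the orientation of the distortion lets it grow. Eventually the region contains three states for which no answer to some measurement is safe. To prevent this, the model must remember an orientation in Hilbert space, which has order $4^n$ parameters.

Section 2 fixes definitions, and Section 3 describes the quantum network and its training. Section 4 states the separations and explains the arguments. Section 5 discusses their limits. Full proofs are in the appendices.

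## 2 Preliminaries

### 2.1 Quantum Recurrent Models

A *quantum recurrent model* has a memory in an initial state $\rho_0$. Each token $x$ specifies an instrument, that is, finitely many completely positive maps $\mathcal E_{y|x}$ whose sum preserves the trace. The model samples from
$$p(\boldsymbol y\mid\boldsymbol x)=\operatorname{tr}\big[\mathcal E_{y_\ell|x_\ell}\circ\cdots\circ\mathcal E_{y_1|x_1}(\rho_0)\big].$$

We write $X_j,Y_j,Z_j$ for the Pauli operators on qubit $j$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_1$ the trace norm. The letters $c$ and $C$ in bounds denote positive constants whose values may change.

### 2.2 Neural Sequence Learning

A *classical autoregressive model* has a latent space $L$ and computes
$$(\lambda_i,y_i)=\mathcal F_i(\lambda_{i-1},x_i),\qquad \lambda_i\in L.$$
The initial value and the maps may depend on a random seed, which is independent of the input and is not counted as memory. Everything retained about earlier tokens belongs to $\lambda_i$. For a Transformer this includes the key–value cache.

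Let $q$ be the model distribution. Its backward cross entropy on $\boldsymbol x$ is
$$-\mathbb E_{\boldsymbol y\sim q(\cdot\mid\boldsymbol x)}\log p(\boldsymbol y\mid\boldsymbol x).$$
The model *errs* if it emits a sequence with $p(\boldsymbol y\mid\boldsymbol x)=0$. Since $p(\cdot\mid\boldsymbol x)$ has finite support, the backward cross entropy is finite exactly when the model errs with probability zero.

We consider two classes of models.

- A model with **$S$ bits** has $|L|=2^S$ and arbitrary maps $\mathcal F_i$. For example, $m$ latent neurons at $b$-bit precision give $S=mb$.
- A **continuous model of dimension $m\ge1$** has $L=\mathbb R^m$. For each seed, $\lambda_i$ is continuous in $\lambda_{i-1}$ and the real entries of $x_i$. The rule producing $y_i$ is arbitrary.

In the second class we require continuity on all inputs. Ref. [1] instead imposes differentiability and nondegeneracy conditions on a subset of inputs.

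## 3 Quantum $k$-Hypergraph Recurrent Neural Networks

### 3.1 Qubit Construction

We recall the model of Ref. [1]. Its memory starts in $|0\rangle^{\otimes n}$. For a set $w$ of qubits, let $\Pi_w=\prod_{j\in w}(I-Z_j)/2$. A cell is specified by sets $\alpha,\beta$ of at most $k$ qubits and real parameters $\gamma$ and $\kappa=(\phi,\theta)$. It applies $e^{-i\gamma\Pi_\alpha}$ and then measures, by phase estimation,
$$G=\exp\Big(-i\sum_{j\in\beta}\phi_jX_j\Big)\exp\Big(-i\sum_{w\subseteq\beta}\theta_w\Pi_w\Big).$$
The output is the observed eigenvalue. The trained part of the network is the classical map from tokens to cell parameters.

Our lower bounds use only two kinds of cell: gates with $|\alpha|\le2$ and $G=I$, and measurements with $\gamma=0$ and $G\in\{X_j,Z_j\}$. One bit of phase estimation is exact for all of these.

### 3.2 Trainability

Fix $k$ and a multiple $B$ of four. Let $\mathcal C$ be the library of settings that are either a gate alone or a measurement alone, with all angles in $\frac{2\pi}B\{0,\dots,B-1\}$. It has $O(n^k)$ elements.

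A token is a pair $(a,t)$ consisting of a word and a real amplitude. The word selects a setting, and $t$ multiplies its gate angle $\gamma$. There are $3n$ known words for the single-qubit Pauli measurements. A teacher network assigns the other $V$ words to settings by an arbitrary unknown map.

**Theorem 3.1 (Exact training).** *Let $n\ge2k$. There is a fixed distribution on sequences of length $4k+1$ with the following property. Given the teacher's translations of samples from it, projected stochastic gradient descent on a maximum mean discrepancy loss, followed by rounding, returns with probability at least $1-\zeta$ a $k$-HRNN that has the teacher's distribution on all inputs of all lengths. The algorithm is classical and takes time $\operatorname{poly}(n,V,1/\zeta)$.*

The proof is in Appendix D. All the lower bounds below apply to any teacher whose vocabulary includes a nontrivial gate on every qubit and on every pair, which takes $V=O(n^2)$ words. Barren plateaus do not arise because each training sequence touches only a constant number of qubits.

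## 4 Expressivity Separations Over Classical Neural Networks

### 4.1 $(\ell,n,k)$-Hypergraph Stabilizer Measurement Translation

In the qubit $(\ell,n,k)$-HSMT task [1, Sec. 4.1], the input is a list of $\ell$ cell specifications $(\alpha,\beta,\gamma,\kappa)$. The target is the output distribution of the corresponding $k$-HRNN, so $n$ qubits perform the task exactly.

The proofs in Ref. [1] use a restricted family of inputs, which prepare and then measure one hypergraph state. That family has a polynomial-size classical simulation. We use other inputs of the same task, in which gates and measurements alternate.

### 4.2 Expressivity Separations

It helps to first remove the locality of the cells. An *operation* on $\mathbb C^N$ is a pair $(K_0,K_1)$ with $K_0^\dagger K_0+K_1^\dagger K_1=I$. A unitary $U$ is the operation $(U,0)$. A *transducer* is a deterministic, possibly time-dependent machine that reads operations and answers each with a bit $y_i$. It errs if
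$$K^{(t)}_{y_t}\cdots K^{(1)}_{y_1}|0\rangle=0.$$

Two propositions underlie the main result.

**Proposition 4.1.** *Let $N\ge4$ and $D=(N-2)(N-3)$. Every transducer with $M$ states errs on some sequence of at most*
$$CN^9M^{1/D}\ln(NM)$$
*operations. These can be taken from a finite set that depends only on $N$ and $M$.*

**Proposition 4.2.** *For every quantum recurrent model with an $N$-dimensional memory, there is a deterministic classical model with at most $N^2\log_2(33N^2\ell)$ bits that never errs on inputs of length $\ell$.*

For unrestricted operations, the coefficient of $\log_2\ell$ in the optimal memory thus lies between $(N-2)(N-3)$ and $N^2$.

#### 4.2.1 Intuition Behind Proposition 4.1

Consider the quantum states compatible with one classical memory state. Write them as $|0\rangle+e$, and let $\mathcal B$ be the balanced convex hull of the vectors $e$.

A weak measurement of strength $\eta$ can stretch the axes of $\mathcal B$ to distinct lengths, whichever outcome the transducer reports. This costs a relative volume of order $\eta^2$.

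Once the axes are distinct, the rotated copies of $\mathcal B$ form a family with about $N^2$ parameters. A small memory must identify two noticeably different copies, and it is then compatible with both. Repeating this step gains a relative volume of order $\eta$ before the axes can become equal again.

For small $\eta$ the gain exceeds the loss, so the volume grows exponentially. We use this growth to produce three nearly orthogonal states that share a memory state. As in Ref. [1], an antidistinguishing measurement then forces an error.

#### 4.2.2 Intuition Behind Proposition 4.2

The classical model stores a Hermitian matrix of positive trace that lies below a multiple of the true unnormalized state. Such a matrix certifies that the outputs so far have nonzero probability. It is the dual certificate for state exclusion of Ref. [19]. We show that the model can always choose an output that preserves the quality of the certificate, and that rounding the certificate downward costs little.

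#### 4.2.3 Main Result

**Theorem 4.3 (Memory cost of qubit HSMT).** *There are absolute constants $c,C>0$ such that the following holds for all $k\ge2$, $n\ge4$ and $\ell\ge2$.*

*(a) Let $S^*$ be the least number of bits with which a classical autoregressive model has finite backward cross entropy on every input of $(\ell,n,k)$-HSMT. With $N=2^{n-2}$,*
$$(N-2)(N-3)\big(\log_2\ell-\log_2\log_2\ell-13n-C\big)\ \le\ S^*\ \le\ 4^n(\log_2\ell+2n+6).$$
*In particular, $S^*=\Theta(4^n\log\ell)$ for large $n$ and all $\ell\ge2^{14n}$.*

*(b) A continuous model of dimension less than $c\min\{\ell,2^n\}$ errs on some input, for every value of its seed.*

*Proof sketch.* Teleportation through a spare qubit realizes any operation on $n-2$ qubits with $O(4^n)$ tokens. Part (a) then follows from the two propositions. For part (b), a waist inequality shows that a continuous map into few dimensions identifies two inputs that prepare noticeably different states. A constant number of such identifications gives three nearly orthogonal states. Appendices B and C contain the complete proofs. ∎

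Part (b) treats the seed as Ref. [1] does. It recovers the order $\binom nk$ at length $\ell\approx\binom nk$ using only two-local cells, and it continues to grow linearly up to $\ell=2^n$. In that range it is optimal up to a constant for fixed $k$, since $O(\ell)$ coordinates store the whole input.

## 5 Discussion

For qubit HRNNs, raising the locality $k$ is unnecessary. The second level of the hierarchy already has the largest order of memory separation that any $n$-qubit recurrent model can have under finite backward cross entropy. Its training cost can still be polynomial, because a local cell is determined by short sequences.

Like the theorem of Ref. [1], our results concern noiseless devices, real-valued tokens and a criterion that forbids every impossible output. Real-valued tokens are essential to part (a). For a fixed finite set of local gates and measurements, the entries of the Kraus operators and their conjugates generate a ring with a finite residue field. A classical model can track the state vector over that field in $O(2^n)$ bits. Since $\sum_yK_y^\dagger K_y=I$, it can always select an outcome with nonzero image. This resembles the arithmetic colorings behind Meyer's finite-precision argument [20].

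Theorem 3.1 assumes discrete weights, known words for Pauli measurements, and access to short sequences. It says nothing about the loss landscape on long sequences. We also do not treat the qumode task, to which the polynomial simulation claim of Ref. [1] refers.

Several questions remain. What is the optimal number of bits between lengths $2^n$ and $2^{14n}$? Does the latent dimension in part (b) keep growing after $\ell=2^n$? How large a separation can HRNNs retain under constant noise, the setting of Ref. [18]?

## References

1. E. R. Anschuetz and X. Gao, "Arbitrary polynomial separations in trainable quantum machine learning," Quantum (2026), arXiv:2402.08606.
2. J. R. McClean et al., "Barren plateaus in quantum neural network training landscapes," Nat. Commun. **9**, 4812 (2018).
3. M. Cerezo et al., "Does provable absence of barren plateaus imply classical simulability?" Nat. Commun. **16**, 7907 (2025).
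4. X. Gao et al., "Enhancing generative models via quantum correlations," Phys. Rev. X **12**, 021037 (2022).
5. E. R. Anschuetz, H.-Y. Hu, J.-L. Huang, and X. Gao, "Interpretable quantum advantage in neural sequence learning," PRX Quantum **4**, 020338 (2023).
6. M. Kleinmann et al., "Memory cost of quantum contextuality," New J. Phys. **13**, 113011 (2011).
7. A. Karanjai, J. J. Wallman, and S. D. Bartlett, "Contextuality bounds the efficiency of classical simulation of quantum processes," arXiv:1802.07744.
8. H. Buhrman, R. Cleve, and A. Wigderson, "Quantum vs. classical communication and computation," STOC (1998).
9. V. Havlíček and J. Barrett, "Simple communication complexity separation from quantum state antidistinguishability," Phys. Rev. Research **2**, 013326 (2020).
10. A. Montanaro, "Quantum states cannot be transmitted efficiently classically," Quantum **3**, 154 (2019).
11. W. Kretschmer et al., "Demonstrating an unconditional separation between quantum and classical information resources," arXiv:2509.07255.
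12. H. Zhao et al., "Exponential quantum advantage in processing massive classical data," arXiv:2604.07639.
13. M. Wang et al., "Quantum memory beyond classical bounds for long-context language models," arXiv:2612.16703.
14. S. Prakash, "Quantum memory advantage from contextuality," arXiv:2607.00507.
15. E. F. Galvão and L. Hardy, "Substituting a qubit for an arbitrarily large number of classical bits," Phys. Rev. Lett. **90**, 087902 (2003).
16. K. K. Ng, H. J. Li, M. Gu, and J. Thompson, "Single-shot online sequence classification with unbounded quantum memory advantage," arXiv:2608.23669.
17. A. Montina, "State space dimensionality in short memory hidden variable theories," arXiv:1008.4415.
18. H. Zhao and D.-L. Deng, "Entanglement-induced provable and robust quantum learning advantages," arXiv:2410.03094.
19. S. Bandyopadhyay, R. Jain, J. Oppenheim, and C. Perry, "Conclusive exclusion of quantum states," Phys. Rev. A **89**, 022336 (2014).
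20. D. A. Meyer, "Finite precision measurement nullifies the Kochen–Specker theorem," Phys. Rev. Lett. **83**, 3751 (1999).
21. X. Zhou, D. W. Leung, and I. L. Chuang, "Methodology for quantum logic gate construction," Phys. Rev. A **62**, 052316 (2000).
22. V. V. Shende, S. S. Bullock, and I. L. Markov, "Synthesis of quantum-logic circuits," IEEE Trans. CAD **25**, 1000 (2006).
23. J. Welch et al., "Efficient quantum circuits for diagonal unitaries without ancillas," New J. Phys. **16**, 033040 (2014).
24. C. M. Caves, C. A. Fuchs, and R. Schack, "Conditions for compatibility of quantum-state assignments," Phys. Rev. A **66**, 062111 (2002).
25. R. Kannan, L. Lovász, and M. Simonovits, "Isoperimetric problems for convex bodies and a localization lemma," Discrete Comput. Geom. **13**, 541 (1995).
26. M. Gromov, "Isoperimetry of waists and concentration of maps," Geom. Funct. Anal. **13**, 178 (2003); B. Klartag, "Convex geometry and waist inequalities," Geom. Funct. Anal. **27**, 130 (2017).
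27. M. F. Pusey, J. Barrett, and T. Rudolph, "On the reality of the quantum state," Nat. Phys. **8**, 475 (2012).
28. S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning* (Cambridge University Press, 2014), Ch. 14.

## A Circuits and Antidistinguishing Measurements

States are taken up to nonzero scalars. A *circuit* consists of one- and two-qubit Clifford gates and single-qubit rotations $e^{-i\theta_jZ}$. We reserve qubit $n$ as a *spare*.

**Lemma A.1.** *A circuit $U(\theta)$ with $t\ge1$ gates on the other qubits can be written as $O(t)$ tokens of a $2$-HRNN. Each $\theta_j$ enters only as the angle $\gamma=-2\theta_j$ of one token. Suppose the spare starts unentangled. Then, for every possible output sequence, it ends unentangled and the circuit's qubits undergo*
$$Q\,U(\sigma_1\theta_1,\sigma_2\theta_2,\dots).$$
*For a fixed circuit layout, the Pauli operator $Q$ and the signs $\sigma_j$ depend only on the outputs. Each $\sigma_j$ depends only on outputs preceding its token.*

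*Proof.* Rotations, $\sqrt Z$ and $\mathrm{CZ}$ are single tokens. For the remaining gates we use one-bit teleportation [21].

First measure $X$ on the spare, leaving it in $Z^u|+\rangle$ with $u$ given by the output. Apply $\mathrm{CZ}$ between the spare and qubit $j$, and measure $X_j$, with outcome $(-1)^v$. The content of qubit $j$ moves to the spare and undergoes $Z^uX^vH$, where $H$ is the Hadamard gate. Qubit $j$ is left in $Z^v|+\rangle$.

Now apply $\sqrt Z$ to the spare and teleport back. This performs $H\sqrt ZH$ on qubit $j$, up to a known Pauli operator. Together with $\sqrt Z$ and $\mathrm{CZ}$, this gate generates the Clifford group. Commuting the Pauli operators to the end changes only the signs of later rotation angles. ∎

Against a deterministic classical model we may choose tokens in response to its earlier outputs, since the result is still one fixed input. Supplying $\sigma_j\theta_j$ in place of $\theta_j$ then realizes $QU(\theta)$. We call this *running the circuit adaptively*.

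We use three standard exact constructions on $\nu$ qubits.

- Every unitary has a circuit with $O(4^\nu)$ gates [22].
- Every state can be prepared with $O(2^\nu)$ gates [22].
- The unitary $\prod_{s\ne0}e^{-i\theta_sZ^s}$, where $Z^s=\prod_jZ_j^{s_j}$, has a circuit of fixed layout with $O(2^\nu)$ gates whose rotation angles are the $\theta_s$ [23].

The last two give the reflection about any vector in $O(2^\nu)$ gates. Three reflections send any orthonormal triple to any other, up to phases, so this also takes $O(2^\nu)$ gates.

**Lemma A.2.** *Suppose three unit vectors have pairwise squared overlaps at most $1/8$. Then their span has an orthonormal basis $f_1,f_2,f_3$ in which every $f_i$ is orthogonal to at least one of them.*

*Proof.* The Gram matrix is strictly diagonally dominant, so the span has dimension three. If two of the vectors are orthogonal, extend them to a basis. Otherwise, Caves, Fuchs and Schack [24] show that such a basis exists whenever the squared overlaps $a_1,a_2,a_3$ satisfy
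$$a_1+a_2+a_3<1,\qquad (1-a_1-a_2-a_3)^2>4a_1a_2a_3 .$$
Both inequalities hold here. ∎

## B Proofs of Expressivity Separations

### B.1 Two Geometric Lemmas

Let $\mathcal B\subset\mathbb C^d$ be a convex body that is symmetric about the origin. Define
$$\Sigma_{\mathcal B}=\mathbb E_{x\in\mathcal B}[xx^\dagger],\qquad \Lambda_{\mathcal B}=\ln\Sigma_{\mathcal B},$$
where $x$ is uniformly distributed. For invertible $A$ we have $\Sigma_{A\mathcal B}=A\Sigma_{\mathcal B}A^\dagger$ and $\operatorname{vol}(A\mathcal B)=|\det A|^2\operatorname{vol}\mathcal B$.

**Lemma B.1.** *Let $\mathcal B\subseteq\mathcal B'$ be two such bodies, and let $g=\ln(\operatorname{vol}\mathcal B'/\operatorname{vol}\mathcal B)$. If $g\le1/(64d^2)$, then*
$$\|\Lambda_{\mathcal B'}-\Lambda_{\mathcal B}\|\le64d^2g.$$

*Proof.* We first prove a crude form of the standard comparison between a convex body and its inertia ellipsoid [25]. Fix $z\in\mathcal B'$ and $u\in\mathbb C^d$, and put $t=1/(4d)$. The set $tz+(1-t)\mathcal B'$ lies in $\mathcal B'$ and occupies a fraction $(1-t)^{2d}\ge1/2$ of it. Its centroid is $tz$. Jensen's inequality gives
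$$u^\dagger\Sigma_{\mathcal B'}u\ge \tfrac12t^2|u^\dagger z|^2 .$$
Hence $zz^\dagger\preceq32d^2\Sigma_{\mathcal B'}$.

The fraction of $\mathcal B'$ outside $\mathcal B$ is $1-e^{-g}\le g$. Therefore
$$e^{-g}\Sigma_{\mathcal B}\preceq\Sigma_{\mathcal B'}\preceq\Sigma_{\mathcal B}+32d^2g\,\Sigma_{\mathcal B'}.$$
Since $(1-a)^{-1}\le e^{2a}$ for $0\le a\le1/2$, the right inequality implies $\Sigma_{\mathcal B'}\preceq e^{64d^2g}\Sigma_{\mathcal B}$. The claim follows because the logarithm is operator monotone. ∎

**Lemma B.2.** *Let $d\ge2$ and $r=d^{-1/2}(M+1)^{-1/(d(d-1))}$. In any orthonormal basis of $\mathbb C^d$ there are $M+1$ unitaries such that, for any two distinct members $U,U'$, the matrix $U^\dagger U'$ has an off-diagonal entry of modulus at least $r$.*

*Proof.* Let $W$ be Haar random. If all its off-diagonal entries have modulus less than $r$, then $1-|W_{jj}|^2\le dr^2$ for every $j$.

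Given the earlier columns, column $j$ is uniform on the unit sphere of a subspace of dimension $d-j+1$. Its squared overlap with a fixed unit vector is at least $1-a$ with probability at most $a^{d-j}$. The event above therefore has probability at most
$$(dr^2)^{d(d-1)/2}=\frac1{M+1}.$$
Choose the unitaries one at a time. Any $M$ or fewer choices exclude a set of measure less than one, so another choice remains. ∎

### B.2 Proof of Proposition 4.1

Assume the transducer does not err on any sequence constructed below. Call a set $\mathcal R$ of quantum states *confused* if its elements are produced by inputs of the same length that leave the transducer in the same state. Subsets of confused sets are confused. We use two moves.

- **Apply.** Append the same operation to all the inputs. The transducer gives the same answer $y$ on all of them, so $K_y\mathcal R$ is confused.
- **Merge.** Take $M+1$ unitaries. Two of them, $U$ and $U'$, send the current memory state to the same next state. Thus $U\mathcal R\cup U'\mathcal R$ is confused. Applying $U^\dagger$ shows that $\mathcal R\cup W\mathcal R$ is confused, where $W=U^\dagger U'$. This move adds two operations to the length.

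**Lemma B.3 (Amplification).** *Let $E\subset\mathbb C^N$ have dimension $d\ge2$. Let $\mathcal R_0\subset E^\perp$ be a confused set containing $|0\rangle$. After*
$$O\big(d^9M^{1/(d(d-1))}\ln(dM)\big)$$
*further operations, the set $\mathcal R_0\cup\{|0\rangle+e\}$ is confused for some $e\in E$ with $\|e\|\ge3$.*

*Proof.* We maintain a finite set $\Xi\subset E$ for which
$$\mathcal R_0\cup\{|0\rangle+e:e\in\Xi\}$$
is confused. Let $\mathcal B$ be the convex hull of all multiples of elements of $\Xi$ by unit complex numbers. The body serves only to measure progress, and we make no claim that its other points are confused.

*Initial body.* Let $b_1,\dots,b_d$ be an orthonormal basis of $E$. For each $j$, merge using the rotations in the plane of $|0\rangle$ and $b_j$ through the angles $0,1/M,\dots,1$. Then $W|0\rangle\propto|0\rangle+t_jb_j$ with $|t_j|\ge1/M$. Keep this state along with the earlier ones, and add $t_jb_j$ to $\Xi$. After $d$ merges, $\mathcal B$ contains the ball of radius $1/(M\sqrt d)$.

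All later Kraus operators act as scalars on $E^\perp$, so they preserve $\mathcal R_0$. Set
$$\eta=2^{-13}d^{-4},\qquad \delta=\frac{\eta}{8d},\qquad g_0=\frac{\delta}{128d^2}=2^{-23}d^{-7}.$$
We describe a round, in two steps, that increases $\ln\operatorname{vol}\mathcal B$ by at least $g_0/2$.

*Step 1: separate the eigenvalues.* Work in an eigenbasis of $\Lambda_{\mathcal B}$, with eigenvalues $\mu_1,\dots,\mu_d$. Choose $h_1,\dots,h_d\in[-\eta,\eta]$ successively so that
$$|\mu_i-\mu_j\pm(h_i-h_j)|\ge\frac\eta{2d}\qquad\text{for all }j<i\text{ and both signs}.$$
This is possible because the forbidden values of $h_i$ have total length at most $2(d-1)\eta/d<2\eta$. Subtract the mean from all the $h_i$. The differences are unchanged, and now $\sum_ih_i=0$ and $|h_i|\le2\eta$.

Apply the operation with Kraus operators
$$K_\pm=2^{-1/2}\big(I_{E^\perp}\oplus A_\pm\big),\qquad A_\pm=\operatorname{diag}\big(\sqrt{1\pm h_i}\big).$$
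Whichever sign the transducer reports, $|0\rangle+e$ becomes $|0\rangle+A_\pm e$, and $\mathcal B$ becomes $A_\pm\mathcal B$.

The new eigenvalues of $\Lambda_{\mathcal B}$ are $\mu_i+\ln(1\pm h_i)$. Since $|\ln(1+h)-h|\le h^2$ for $|h|\le1/2$, they differ pairwise by at least
$$\frac\eta{2d}-8\eta^2\ge2\delta .$$
The change in log volume is
$$\sum_i\ln(1\pm h_i)\ge-4d\eta^2=-g_0/2 .$$

*Step 2: merge.* Repeat the following until the log volume has increased by at least $g_0$ since the end of Step 1.

During this step the bodies are nested. While the increase is below $g_0$, Lemma B.1 shows that $\Lambda_{\mathcal B}$ has moved by at most $64d^2g_0=\delta/2$. By Weyl's inequality, its eigenvalues still differ pairwise by at least $\delta$.

Merge using the unitaries of Lemma B.2 in the current eigenbasis, extended by the identity on $E^\perp$. The new body is $\mathcal B'=\operatorname{conv}(\mathcal B\cup W\mathcal B)$. In this basis, the $(i,j)$ entry of $[\Lambda_{\mathcal B},W]$ is $W_{ij}$ times the difference of the $i$th and $j$th eigenvalues. Hence
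$$\|\Lambda_{\mathcal B}-\Lambda_{W\mathcal B}\|=\|[\Lambda_{\mathcal B},W]\|\ge\delta r.$$

The bodies $\mathcal B$ and $W\mathcal B$ have equal volume and both lie in $\mathcal B'$. If this merge increased the log volume by less than $rg_0$, two applications of Lemma B.1 would give
$$\|\Lambda_{\mathcal B}-\Lambda_{W\mathcal B}\|<128d^2rg_0=\delta r,$$
a contradiction. So every merge gains at least $rg_0$, and Step 2 ends after at most $\lceil1/r\rceil$ merges.

*Counting.* After $\lceil4d\ln(3M\sqrt d)/g_0\rceil$ rounds, the volume of $\mathcal B$ is at least that of the ball of radius three. Some $e\in\Xi$ then has $\|e\|\ge3$. Each round uses at most $1+2\lceil1/r\rceil$ operations, which gives the stated total. ∎

Apply the lemma with $\mathcal R_0=\{|0\rangle\}$ and any subspace $E\perp|0\rangle$ of dimension $N-2$, obtaining $e$. Apply it again with $\mathcal R_0=\{|0\rangle,|0\rangle+e\}$ and $E=\{|0\rangle,e\}^\perp$, obtaining $e'$. The states
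$$|0\rangle,\qquad|0\rangle+e,\qquad|0\rangle+e'$$
are confused. After normalization, their pairwise squared overlaps are at most $1/10$.

Take the basis from Lemma A.2. Apply the projective measurements $(f_if_i^\dagger,\,I-f_if_i^\dagger)$ for $i=1,2$. On the span of the three states, the product of the two reported projectors is zero or one of $f_1f_1^\dagger,f_2f_2^\dagger,f_3f_3^\dagger$. It annihilates at least one of the states, so the transducer errs. With $d=N-2$, the length is as claimed.

It remains to check finiteness. Fix a rule for each choice of basis, numbers and unitaries above. The construction then depends on the transducer only through which pairs merge and which outcomes are reported. These possibilities form a finitely branching tree of bounded depth. So one finite set of operations works against every transducer with $M$ states. ∎

### B.3 Expressivity Separation for Finite-Precision Models

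*Proof of the lower bound in Theorem 4.3(a).* First take a deterministic model with $S$ bits that never errs. We build a transducer on $\mathbb C^N$, with $N=2^{n-2}$, using qubit $n-1$ as a pointer.

The transducer stores the model's latent state and a Pauli operator $Q$ on $n-1$ qubits, up to phase. Thus $M=4^n2^S$ states suffice. If $\psi$ is the state produced by the operations so far, we maintain that the first $n-1$ qubits of the HRNN are in the state $Q(\psi\otimes|0\rangle)$.

Given $(K_0,K_1)$, fix a unitary $U$ satisfying
$$U(\psi\otimes|0\rangle)=\sum_yK_y\psi\otimes|y\rangle\qquad\text{for all }\psi.$$
Run a circuit for $UQ^\dagger$ adaptively, with resulting Pauli operator $Q'$. Then supply a token measuring $Z$ on the pointer. Correct the reported bit for $Q'$, answer with the corrected bit $y$, and store $Q'X_{n-1}^y$.

This preserves the invariant. If $K_y\psi=0$, the model's outputs have probability zero. After padding with trivial tokens, every operation takes the same number $O(N^2)$ of tokens. Proposition 4.1 therefore forces
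$$\ell\le CN^{11}M^{1/D}\ln(NM).$$
If $M^{1/D}<\ell$, then $\ln(NM)\le2N^2\log_2\ell$. Whether or not that condition holds, we obtain
$$M^{1/D}\ge\frac{\ell}{CN^{13}\log_2\ell}.$$
Taking logarithms and using $2n\le4D$ proves the bound.

Now let the model be randomized. The operations above come from a finite set. Each is compiled in finitely many ways, one for each choice of Pauli operator and signs. So the argument involves only finitely many token sequences, independently of the seed. If the model errs with probability zero on each, some seed avoids errors on all of them. The deterministic argument applies to that seed. ∎

### B.4 Expressivity Separation for Continuous Models

Montina [17] proved an exponential dimension bound for short-memory hidden variable theories that reproduce quantum probabilities. Here only the support must be respected, and the model chooses the measurement outcomes.

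We use Gromov's Gaussian waist theorem [26]. Let $\Gamma_j$ be the standard Gaussian measure on $\mathbb R^j$. For every continuous $f:\mathbb R^N\to\mathbb R^m$ with $1\le m\le N$, some fiber $F=f^{-1}(\lambda)$ satisfies
$$\Gamma_N\{x:\operatorname{dist}(x,F)\le R\}\ \ge\ \Gamma_m\{x:\|x\|\le R\}\qquad\text{for all }R>0.$$

*Proof of Theorem 4.3(b).* Fix a seed, and suppose the model never errs. Let $N=2^\nu$ with $\nu\le n-3$, and put $r=1/48$. We derive a contradiction from $1\le m\le r^2N/2$ using $O(N)$ tokens. Taking the largest $N$ allowed by $n$ and $\ell$ then proves the theorem. If $\min\{\ell,2^n\}$ is bounded, the statement is vacuous for small enough $c$.

We maintain three inputs of equal length with a common latent state. They leave $\nu+2$ qubits in the states
$$Q\big(\chi_i\otimes|+\rangle^{\otimes\nu}\big),\qquad i=1,2,3,$$
where $Q$ is a common Pauli operator and the $\chi_i\in\mathbb C^4$ are unit vectors. Initially the three inputs are identical and consist of $O(\nu)$ tokens.

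*A continuous family of inputs.* For $x\in\mathbb R^N$, consider the circuit $Q^\dagger$ followed by
$$\prod_{s\ne0}e^{-ix_sZ^s/\sqrt N}$$
on the last $\nu$ qubits. Compile it by Lemma A.1, without adapting the angles. The latent state after these $O(N)$ tokens is a continuous function $f(x)$.

The model's outputs assign to each $x$ a *color* $(\sigma,Q')$. There are at most $16N^22^N$ colors, and the assignment may be arbitrary. Both $f$ and the coloring are the same for all three inputs. The resulting states are $Q'(\chi_i\otimes\Phi(O_\sigma x))$, where
$$\Phi(\varphi)=N^{-1/2}\sum_ze^{-i\varphi_z}|z\rangle,\qquad (O_\sigma x)_z=N^{-1/2}\sum_s(-1)^{s\cdot z}\sigma_sx_s .$$
We set $\sigma_0=1$, so the unused coordinate $x_0$ contributes a global phase. Each $O_\sigma$ is orthogonal, and $\Phi$ is $N^{-1/2}$-Lipschitz.

*A collision.* We claim that some $x,x'$ of the same color satisfy
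$$f(x)=f(x'),\qquad|\langle\Phi(O_\sigma x),\Phi(O_\sigma x')\rangle|\le1-r^2/2 .$$
By the waist theorem and Markov's inequality, some fiber $F$ has an $r\sqrt N$-neighborhood of Gaussian measure at least $1/2$.

Suppose the claim fails. Choose one representative state $\xi=\Phi(O_\sigma x)$ from each color present in $F$. Every other state of that color in $F$ is within distance $r$ of $\xi$, up to phase. So every point $x$ of the neighborhood satisfies
$$\|\Phi(O_\sigma x)-e^{ia}\xi\|\le3r \tag{B1}$$
for some color and one of $\lceil\pi/r\rceil=151$ equally spaced phases $a$.

Fix the color and the phase. For Gaussian $x$, the coordinates of $O_\sigma x$ are independent standard Gaussians. Each has density at most $1/2$ modulo $2\pi$. Thus, for any unit complex number $w$,
$$\mathbb E\exp\Big(-\frac{|e^{-i\varphi_z}-w|^2}{9r^2}\Big)\le\frac12\int_{\mathbb R}e^{-4t^2/(9\pi^2r^2)}\,dt=\frac34\pi^{3/2}r .$$
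By Markov's inequality, (B1) has probability at most
$$\big(\tfrac34e\pi^{3/2}r\big)^N\le(12r)^N=4^{-N}.$$
The neighborhood then has measure at most $151\cdot16N^22^{-N}$. This is less than $1/2$, because $N\ge2/r^2=4608$. The contradiction proves the claim.

*Reducing the overlaps.* As in the argument of Pusey, Barrett and Rudolph [27], we now multiply overlaps by taking tensor products. Append $x'$ to one of the three inputs and $x$ to the other two. They still share a latent state. The two overlaps involving the selected input shrink by a factor of $1-r^2/2$ or better, and the third is unchanged.

The three states span at most three dimensions. Adaptively run a circuit of $O(N)$ gates that takes their span into $\mathbb C^4\otimes|+\rangle^{\otimes\nu}$. Its tokens and outputs are the same for all three inputs. This restores the form we maintain and preserves the overlaps.

Select the first and second inputs alternately. After an absolute constant number of rounds, all squared overlaps are at most $1/8$. Adaptively rotate the basis of Lemma A.2 to computational basis states, and measure the qubits. The model reports the same outcome on all three inputs, and it is impossible for at least one. ∎

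The proof uses only the continuity of $f$. It therefore also covers latent manifolds, as allowed in Ref. [1], because an $m$-manifold embeds in $\mathbb R^{2m+1}$.

### B.5 Encoder-Decoder Models

Ref. [1] also considers models whose decoder sees only an encoding of the whole input. For these, one qubit already gives a linear bound. Measure $X_1$, and then supply $\ell-1$ tokens that each apply a phase $\gamma_j\in[0,\pi]$ to qubit $1$ and measure $X_1$ again. The outcome must repeat when $\gamma_j=0$ and must flip when $\gamma_j=\pi$.

Inputs on opposite faces of the cube $[0,\pi]^{\ell-1}$ therefore need different encodings. Counting vertices gives $\ell-1$ bits. For a continuous encoder into $\mathbb R^m$, the Borsuk–Ulam theorem on the boundary of the cube gives $m\ge\ell-1$. This is a copying bottleneck of the architecture and does not reflect contextuality.

## C An Optimal Classical Simulation

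*Proof of Proposition 4.2.* Let $\rho_i$ be the unnormalized quantum state after the first $i$ inputs and the outputs chosen by the classical model. The model stores a Hermitian matrix $A_i$ such that, for some $b_i>0$,
$$A_i\preceq b_i\rho_i,\qquad \operatorname{tr}A_i\ge a_i\|A_i\|_1>0,\qquad a_i=1-\frac i{2\ell}.$$
These conditions imply $\operatorname{tr}\rho_i>0$, so the model never errs. The number $b_i$ is not stored. The initial matrix $A_0=\rho_0$ is built into the model.

Let $(\mathcal E_y)$ be the next instrument. Splitting $A_i$ into positive and negative parts gives
$$\sum_y\operatorname{tr}\mathcal E_y(A_i)=\operatorname{tr}A_i,\qquad\sum_y\|\mathcal E_y(A_i)\|_1\le\|A_i\|_1 .$$
Hence some $y$ has $\mathcal E_y(A_i)\ne0$ and $\operatorname{tr}\mathcal E_y(A_i)\ge a_i\|\mathcal E_y(A_i)\|_1$. Output this $y$, and set
$$A=\mathcal E_y(A_i)/\|\mathcal E_y(A_i)\|_1 .$$
Since $\mathcal E_y$ is a positive map, $A$ lies below a positive multiple of $\rho_{i+1}$.

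Put $\xi=1/(8N^2\ell)$. Round the $N^2$ real parameters of $A$ to the nearest multiples of $\xi$, and subtract $N\xi I$. Call the result $A_{i+1}$. Then
$$0\preceq A-A_{i+1}\preceq2N\xi I,\qquad\|A-A_{i+1}\|_1\le\epsilon:=\frac1{4\ell}.$$
Consequently
$$\frac{\operatorname{tr}A_{i+1}}{\|A_{i+1}\|_1}\ge\frac{a_i-\epsilon}{1+\epsilon}\ge a_i-2\epsilon=a_{i+1},$$
so the invariant is preserved. Each stored parameter is a multiple of $\xi$ in $[-2,2]$, and so takes at most $33N^2\ell$ values. ∎

Taking $N=2^n$ gives the upper bound in Theorem 4.3(a).

A single pure-state message is much cheaper. Send a unit vector $\psi'$ with $\|\psi-\psi'\|<N^{-1/2}$, which takes $O(N\log N)$ bits. Every measurement has a nonzero effect $E_y$ with $\langle\psi',E_y\psi'\rangle\ge\operatorname{tr}E_y/N$. For this effect,
$$\|E_y^{1/2}\psi\|\ge\sqrt{\operatorname{tr}E_y}\,\big(N^{-1/2}-\|\psi-\psi'\|\big)>0.$$
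Thus a reduction to one-way communication across a single cut cannot prove more than $O(n2^n)$ bits. The $4^n$ cost comes from repeated compression.

## D Trainability in the Qubit-Based Construction

*Proof of Theorem 3.1.* Constants in this appendix may depend on $k$ and $B$. Let $s^*(a)\in\mathcal C$ be the teacher's setting for the word $a$.

*Training data.* Choose an unknown word $a$ and a set $T$ of $2k$ qubits uniformly at random. Measure each qubit of $T$ in an independent, uniformly random Pauli basis. Supply the token $(a,1)$, and then measure $T$ again in fresh random Pauli bases. These are the usual experiments of process tomography.

Let $p_s(\boldsymbol y\mid\boldsymbol x)$ be the output distribution when $a$ has setting $s$. It involves at most $3k$ qubits, so it is efficiently computable.

*Optimization.* The embedding layer has a probability vector $(w_{a,s})_{s\in\mathcal C}$ for each word. It draws setting $s$ with probability $w_{a,s}$. On a training sequence its distribution is $q_w=\sum_sw_{a,s}p_s$. The squared maximum mean discrepancy for the Kronecker kernel is
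$$\mathcal L(w)=\mathbb E_{\boldsymbol x}\sum_{\boldsymbol y}\big(q_w(\boldsymbol y\mid\boldsymbol x)-p_{s^*(a)}(\boldsymbol y\mid\boldsymbol x)\big)^2 .$$
This is a convex quadratic with minimum zero.

One example $(\boldsymbol x,\boldsymbol y)$ gives an unbiased gradient estimate. It is supported on the row of the sampled word, with entries
$$2\sum_{\boldsymbol y'}q_w(\boldsymbol y'\mid\boldsymbol x)\,p_s(\boldsymbol y'\mid\boldsymbol x)-2p_s(\boldsymbol y\mid\boldsymbol x)\in[-2,2].$$

On a convex domain of diameter $R$, with gradient estimates of norm at most $G$, projected stochastic gradient descent with step size $R/(G\sqrt\tau)$ has expected suboptimality at most $RG/\sqrt\tau$ at the average $\bar w$ of $\tau$ iterates [28]. Here we may take $R=\sqrt{2V}$ and $G=2\sqrt{|\mathcal C|}$. So with probability at least $1-\zeta$,
$$\mathcal L(\bar w)\le\zeta^{-1}\sqrt{8V|\mathcal C|/\tau}. \tag{D1}$$

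*Rounding.* Call two settings *equivalent* if they define the same instrument for every amplitude $t$. Fix a word $a$ and a setting $s$ that is not equivalent to $s^*=s^*(a)$. Choose $T$ containing the supports of both.

Every $s'\in\mathcal C$ induces an instrument on $T$, with the other qubits prepared in $|0\rangle$ and discarded. Let $J_{s'}=(J_{s',y})_y$ be its Choi matrices. The outputs $y$ range over a fixed finite set.

The first measurements prepare products of $|0\rangle$, $|\pm\rangle$ and $|\pm i\rangle$, whose projectors span the operators on $T$. The final measurements are informationally complete. The training statistics for the pair $(a,T)$ are therefore a fixed injective linear function of the Choi matrices. This pair is sampled with probability at least $1/(Vn^{2k})$, so
$$\Big\|\sum_{s'}\bar w_{a,s'}J_{s'}-J_{s^*}\Big\|\le C\sqrt{Vn^{2k}\mathcal L(\bar w)}. \tag{D2}$$

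Let $P_y$ project onto the kernel of $J_{s^*,y}$, and define $h(J)=\sum_y\operatorname{tr}(P_yJ_y)$. This functional is nonnegative on instruments and vanishes at $J_{s^*}$.

If $h(J_s)=0$, then each Kraus operator of $s$ is a multiple of the corresponding operator of $s^*$. There are three cases.

- If both settings are measurements, their projectors agree, since each family sums to the identity.
- If both are gates, their unitaries agree, since both fix the all-zero state. The gates are then both trivial or have the same support and angle.
- If one is a gate and the other a measurement, both are trivial.

Each case makes $s$ equivalent to $s^*$, so $h(J_s)>0$. Only finitely many pairs of settings exist on $2k$ qubits. Hence $h(J_s)$ is bounded below by a positive constant independent of $n$. Applying $h$ to the difference in (D2) gives
$$\bar w_{a,s}\le C\sqrt{Vn^{2k}\mathcal L(\bar w)} .$$

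By (D1), some $\tau=\operatorname{poly}(n,V,1/\zeta)$ makes the right side less than $1/|\mathcal C|$, simultaneously for all words and all inequivalent settings. The largest entry of each row is at least $1/|\mathcal C|$, so it belongs to a setting equivalent to the teacher's.

Assign that setting to the word. The resulting network applies the teacher's instrument on every token, so the two networks have the same distribution at every length. ∎
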